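# Short proofs of two theorems on the Xia–Yuan linearization of quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia and Yuan introduced two linearizations, XYL1 and XYL2, of the quadratic assignment problem (QAP). They proved that both are exact when the products of flows and distances are nonnegative. They also proved that the continuous relaxation of XYL2 is at least the Gilmore–Lawler bound (GLB), and strictly larger if GLB is not tight and is attained by only one assignment. We derive both theorems at full strength from one change of variables. The only outside result used is Birkhoff's theorem, which enters the second proof. Both proofs are simpler than the original ones. For exactness, the core step is equivalent to a later lemma of Gharibi and Xia, and we do not claim to simplify that lemma.

**Keywords:** quadratic assignment problem, linearization, mixed integer linear program, Gilmore–Lawler bound

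## 1 Introduction

Let $A=(a_{ik})$ and $B=(b_{jm})$ be real $n\times n$ matrices, and let $\Pi_n$ be the set of permutation matrices of order $n$. In the form due to Koopmans and Beckmann [10], the quadratic assignment problem reads

$$QAP(A,B)=\min_{X\in\Pi_n} f(X),\qquad f(X)=\sum_{i,j,k,m}a_{ik}b_{jm}x_{ij}x_{km}. \tag{1.1}$$

Kaufman and Broeckx [9] turned (1.1) into a mixed integer linear program with $O(n^2)$ variables and constraints. Xia and Yuan [14] refined this program without enlarging it. Further variants appear in [15], and comparisons with the larger Adams–Johnson linearization appear in [7, 8].

The two central results of [14] are that the refined models are exact (Theorem 3.4 there) and that the relaxation of the second model improves on the bound of Gilmore [5] and Lawler [11] (Theorem 4.3 there). We reprove them as Theorems 3.3 and 4.1.

In [14], exactness comes from a cycle of three inequalities closed by the Kaufman–Broeckx theorem. That argument also uses the convex envelope of a bilinear function and a comparison of constants based on the rearrangement inequality. None of these is needed here. For the lower bound, [14] identifies a violated constraint and then passes to an auxiliary linear program. We replace both steps by one chain of inequalities.

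The gain has a limit. For exactness, our argument matches the shortest route we know, that of Gharibi and Xia [4], but is not substantially simpler (see Section 2.2). For the lower bound, it is simpler than the only proof we have seen, the one in [14]. That paper attributes the result to [13], which we have not consulted.

Section 2 recalls the models and the earlier arguments. Section 3 proves exactness, Section 4 treats the lower bound, and Section 5 concludes.

## 2 The known linearizations

### 2.1 *The models of Xia and Yuan*

Put

$$s_{ij}(X)=\sum_{k,m}a_{ik}b_{jm}x_{km},\qquad \tilde s_{ij}(X)=\sum_{k\ne i,\ m\ne j}a_{ik}b_{jm}x_{km}. \tag{2.1}$$

For each pair $(i,j)$, fix any constants satisfying

$$l_{ij}\le s_{ij}(X)\le u_{ij}\qquad\text{for all }X\in\Pi_n, \tag{2.2}$$

$$\tilde l_{ij}\le \tilde s_{ij}(X)\le \tilde u_{ij}\qquad\text{for all }X\in\Pi_n\text{ with }x_{ij}=1. \tag{2.3}$$

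The tightest choices are the smallest and largest scalar products of row $i$ of $A$ with a rearrangement of row $j$ of $B$. For (2.3), the diagonal entries are deleted first. In [14, (3.10)–(3.11)], $\tilde l_{ij}$ and $\tilde u_{ij}$ are described both as these scalar products and as the extrema of $\tilde s_{ij}$ over all of $\Pi_n$. The two descriptions can give different numbers, but (2.3) covers both.

The models are

$$
\begin{aligned}
XYL1(A,B)=\min\quad&\sum_{i,j}y_{ij}\\
\text{s.t.}\quad& y_{ij}\ge l_{ij}x_{ij}, && i,j=1,\dots,n,\\
& y_{ij}\ge s_{ij}(X)-u_{ij}(1-x_{ij}), && i,j=1,\dots,n,\\
& X\in\Pi_n,
\end{aligned}\tag{2.4}
$$

$$
\begin{aligned}
XYL2(A,B)=\min\quad&\sum_{i,j}(y_{ij}+a_{ii}b_{jj}x_{ij})\\
\text{s.t.}\quad& y_{ij}\ge \tilde l_{ij}x_{ij}, && i,j=1,\dots,n,\\
& y_{ij}\ge \tilde s_{ij}(X)-\tilde u_{ij}(1-x_{ij}), && i,j=1,\dots,n,\\
& X\in\Pi_n.
\end{aligned}\tag{2.5}
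$$

For exactness, [14] assumes that every product $a_{ik}b_{jm}$ is nonnegative. We need slightly less, and only for the second model.

**Assumption 2.1.** *$a_{ik}b_{jm}\ge0$ whenever $k\ne i$ and $m\ne j$.*

### 2.2 *The closest earlier arguments*

Constraints of the type in (2.4) go back to Glover [6]. Bounds conditioned on the value of a binary variable were developed by Adams, Forrester and Glover [1].

For general zero-one quadratic programs, Gharibi and Xia [4, Lemmas 3.1 and 4.1] verify the identity

$$xs=\max\{lx,\ s-u(1-x)\}$$

by checking $x=0$ and $x=1$. It holds provided that $s\le u$ when $x=0$ and $s\ge l$ when $x=1$. This gives the exactness of (2.4). It also gives that of (2.5), once $\tilde u_{ij}$ is shown to bound $\tilde s_{ij}(X)$ when $x_{ij}=0$.

The substitution below is a rearrangement of this identity. The products it exposes are the familiar ones behind the inequalities of McCormick [12] and the method of Adams and Sherali [2]. Its benefit is that it isolates the half of the identity that needs no hypothesis. Section 4 uses that half for data on which the full identity can fail.

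## 3 A direct proof of exactness

Fix $X\in\Pi_n$, and write $s_{ij}$ and $\tilde s_{ij}$ for the values of (2.1) at $X$. When $x_{ij}=1$, the other entries in row $i$ and column $j$ vanish. Hence

$$f(X)=\sum_{i,j}x_{ij}s_{ij}=\sum_{i,j}x_{ij}(\tilde s_{ij}+a_{ii}b_{jj}). \tag{3.1}$$

Substitute $y_{ij}=x_{ij}s_{ij}+z_{ij}$ in (2.4). The objective becomes

$$f(X)+\sum_{i,j}z_{ij}, \tag{3.2}$$

and the constraints become

$$z_{ij}\ge x_{ij}(l_{ij}-s_{ij}),\qquad z_{ij}\ge(1-x_{ij})(s_{ij}-u_{ij}). \tag{3.3}$$

Substituting $y_{ij}=x_{ij}\tilde s_{ij}+z_{ij}$ in (2.5) gives the same objective (3.2), and the constraints (3.3) with tildes on $l$, $s$ and $u$.

**Proposition 3.1.** *For all real $A$ and $B$, every feasible point $(X,Y)$ of either model has objective value at least $f(X)$.*

**Proof** One of $x_{ij}$ and $1-x_{ij}$ is zero, so (3.3) forces $z_{ij}\ge0$. ■

**Proposition 3.2.** *For every $X\in\Pi_n$, the choice $z=0$, whose objective value is $f(X)$, is feasible in the first model. Under Assumption 2.1 it is also feasible in the second.*

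**Proof** We must show that the right-hand sides in (3.3) are nonpositive. This follows from (2.2) for the first model, and from (2.3) for the second model when $x_{ij}=1$.

It remains to show that $\tilde s_{ij}(X)\le\tilde u_{ij}$ when $x_{ij}=0$. In that case $x_{pj}=x_{iq}=1$ for some $p\ne i$ and $q\ne j$. Exchanging rows $i$ and $p$ gives $X'\in\Pi_n$ with $x'_{ij}=1$. Outside row $i$ and column $j$, the only change is a new entry $1$ at $(p,q)$. By Assumption 2.1 and (2.3),

$$\tilde s_{ij}(X)=\tilde s_{ij}(X')-a_{ip}b_{jq}\le\tilde u_{ij}.\qquad ■$$

Minimizing over $X\in\Pi_n$ in the two propositions gives the following theorem, which contains [14, Theorem 3.4].

**Theorem 3.3.** *For all real $A$ and $B$,*

$$QAP(A,B)=XYL1(A,B)\le XYL2(A,B).$$

*Under Assumption 2.1 the three values are equal.*

If all products $a_{ik}b_{jm}$ are nonnegative, then $l_{ij}=0$ is allowed in (2.2), and (2.4) becomes the model of [9]. The Kaufman–Broeckx theorem is therefore a special case.

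## 4 The lower bound

Let $S_n$ be the set of nonnegative $n\times n$ matrices whose rows and columns all sum to one. Birkhoff's theorem [3] states that $S_n$ is the convex hull of $\Pi_n$. Let $RXYL2(A,B)$ be the value of the linear program obtained from (2.5) by replacing $\Pi_n$ with $S_n$. Define

$$GLB(A,B)=\min_{X\in\Pi_n}g(X),\qquad g(X)=\sum_{i,j}(\tilde l_{ij}+a_{ii}b_{jj})x_{ij}. \tag{4.1}$$

With the tightest $\tilde l_{ij}$, this is the Gilmore–Lawler bound. By (3.1) and (2.3) we have $f\ge g$ on $\Pi_n$, so

$$QAP(A,B)\ge GLB(A,B). \tag{4.2}$$

Theorem 4.3 of [14] is stated without a sign condition. In that generality the second model need not be exact, as the next example shows. Our proof will therefore use only Proposition 3.1.

**Example 4.1.** *Take*

$$B=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad A=-B,$$

*with the tightest constants $\tilde l_{ij}=\tilde u_{ij}=-1$. For either permutation matrix, $f(X)=-2$. The least feasible $y_{ij}$ in (2.5) is $-1$ where $x_{ij}=1$, and $1$ where $x_{ij}=0$. Thus $XYL2(A,B)=0$, while $QAP(A,B)=-2$.*

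**Theorem 4.1.** *For all real $A$ and $B$,*

$$RXYL2(A,B)\ge GLB(A,B).$$

*The inequality is strict if $QAP(A,B)\ne GLB(A,B)$ and (4.1) has a unique minimizer.*

**Proof** Let $(X,Y)$ be feasible for the relaxation, with objective value $v$. Since $y_{ij}\ge\tilde l_{ij}x_{ij}$, and $X$ is a convex combination of permutation matrices,

$$v\ge g(X)\ge GLB(A,B).$$

This proves the first claim. The linear program is feasible and bounded below, so its minimum is attained.

Suppose that $v=GLB(A,B)$ and that (4.1) has a unique minimizer. Every permutation matrix with positive weight in the convex combination must then minimize $g$. Hence $X$ is that minimizer, and in particular $X\in\Pi_n$. Proposition 3.1 and (4.2) give

$$GLB(A,B)=v\ge f(X)\ge QAP(A,B)\ge GLB(A,B).$$

So $QAP(A,B)=GLB(A,B)$, which proves the second claim. ■

## 5 Conclusions

Both theorems follow from the form (3.2)–(3.3) of the models. At a permutation matrix, one of the two lower bounds on each $z_{ij}$ is zero. This shows that neither model underestimates the QAP and, under the hypotheses of Theorem 4.1, yields the strict improvement on GLB. Exactness requires in addition that the other lower bound be nonpositive. The signs of the data matter only there, in one row exchange for XYL2.

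## References

[1] Adams, W.P., Forrester, R.J. and Glover, F., 2004, Comparisons and enhancement strategies for linearizing mixed 0-1 quadratic programs. *Discrete Optimization*, **1**, 99–120.

[2] Adams, W.P. and Sherali, H.D., 1986, A tight linearization and an algorithm for zero-one quadratic programming problems. *Management Science*, **32**, 1274–1290.

[3] Birkhoff, G., 1946, Tres observaciones sobre el álgebra lineal. *Universidad Nacional de Tucumán, Revista, Serie A*, **5**, 147–151.

[4] Gharibi, W. and Xia, Y., 2012, A tight linearization strategy for zero-one quadratic programming problems. arXiv:1204.4562.

[5] Gilmore, P.C., 1962, Optimal and suboptimal algorithms for the quadratic assignment problem. *SIAM Journal on Applied Mathematics*, **10**, 305–313.

[6] Glover, F., 1975, Improved linear integer programming formulations of nonlinear integer problems. *Management Science*, **22**, 455–460.

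[7] Hof, H.A. and Walter, M., 2025, Geometry of the reformulation-linearization-technique: domination of disjunctions. arXiv:2511.13805.

[8] Huber, C. and Riedl, W.F., 2017, The quadratic assignment problem: the linearization of Xia and Yuan is weaker than the linearization of Adams and Johnson and a family of cuts to narrow the gap. arXiv:1710.02472.

[9] Kaufman, L. and Broeckx, F., 1978, An algorithm for the quadratic assignment problem using Benders' decomposition. *European Journal of Operational Research*, **2**, 204–211.

[10] Koopmans, T.C. and Beckmann, M.J., 1957, Assignment problems and the location of economic activities. *Econometrica*, **25**, 53–76.

[11] Lawler, E.L., 1963, The quadratic assignment problem. *Management Science*, **9**, 586–599.

[12] McCormick, G.P., 1976, Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems. *Mathematical Programming*, **10**, 147–175.

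[13] Xia, Y., 2004, Improved Gilmore–Lawler bound for quadratic assignment problems. Presented at the 8th Conference of CSIAM, Hunan, China.

[14] Xia, Y. and Yuan, Y., 2006, A new linearization method for quadratic assignment problems. *Optimization Methods and Software*, **21**(5).

[15] Zhang, H., Beltran-Royo, C. and Ma, L., 2013, Solving the quadratic assignment problem by means of general purpose mixed integer linear programming solvers. *Annals of Operations Research*, **207**, 261–278.
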